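# Reliability Functions of Quantum Information Decoupling and State Merging in Real Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reliability function of catalytic decoupling describes how the error decays with the blocklength. We ask how it decays with *memory* and with *delay*, when copies of $\rho_{RA}$ arrive one at a time and $r$ qubits may be removed per copy. Let $2r$ lie strictly between the mutual information and the max-information, and write $r=\frac12I_\alpha(R:A)$ in terms of the sandwiched Rényi mutual information. For $\alpha\le2$, the optimal leakage per copy with a memory of dimension $\chi$ is $\chi^{-2(\alpha-1)+o(1)}$. In the same range, the optimal error in decoupling an unlimited memory from references at least $d$ steps old is $2^{-(\alpha-1)rd+o(d)}$.

State merging is equivalent to decoupling for blocks, but not in real time. Its delay exponent equals the block exponent for pure $\rho_{RA}$, even with unlimited backward communication, and for irreducibly covariant states up to the critical rate. For every correlated state of full rank, it is quadratic in the distance to the threshold rate, while the delay exponent of decoupling is at least linear.

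## I. Introduction

*Quantum information decoupling* [1,2] destroys the correlation between a system $A$ and a reference $R$ by discarding part of $A$. A receiver who holds the purifying system and collects the discarded part can rebuild $A$, which is *quantum state merging*. Allowing an uncorrelated catalyst [3], Li and Yao [4] showed that the two tasks have exactly the same optimal error. Below a critical rate they found its exponent in the blocklength,
$$\max_{0\le s\le1}s\big(r-\tfrac12I_{1+s}(R:A)_\rho\big).$$

The *blocklength* stands in for two physical costs: how much must be stored, and how long one must wait. For a device that is fed continuously, or a black hole that absorbs and radiates at the same time [5], these costs are the natural parameters. In this paper we study the reliability functions attached to them, and ask whether decoupling and merging remain equivalent.

For decoupling, both functions are determined by the solution $s^*$ of $I_{1+s^*}(R:A)_\rho=2r$. Whenever $0<s^*\le1$, the memory exponent is $s^*$ and the delay exponent is $s^*r$. The Rényi order is thus itself an operational exponent, with no Legendre transformation.

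For merging, the natural guess is again $s^*r$. It is the exact answer in classical compression with a deadline, where a queue lets short codewords make room for long ones. We prove that the guess is wrong. For a pure source, the exact delay exponent is the smaller block exponent, so queueing gains nothing over the block formula. The same holds for irreducibly covariant states up to the critical rate. For every correlated full-rank state, the ratio of the decoupling exponent to the merging exponent diverges at the threshold rate. A system can therefore forget much faster than its receiver can learn. We do not determine the merging exponent for all mixed states.

*Relation to previous works.* Later work on decoupling exponents treats Haar unitaries without catalysts [6], the trace distance [7], and von Neumann algebras [8], all for blocks. We know of no earlier memory or delay exponent for decoupling or merging.

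Classically, exponents of the form $s^*$ and $s^*r$ go back to Viterbi [9], Jelinek [10] and Sahai [11]. Chang and Sahai [12] found the delay exponent of lossless compression, and our converse for decoupling is their "focusing" argument applied to the converse of [4]. Bounds on delay exponents by block exponents are known when the encoder lacks feedback or side information [11–13]. Our result for covariant states is a quantum analogue of these. The result for pure states has no such explanation, since the encoder holds the whole source. It makes quantitative the known difficulty that codeword lengths carry information about a quantum source [14]. Exponential forgetting by a given channel with memory is studied in [15], without a constraint on the removal rate.

Among the tools, flattening by embezzlement comes from [16]. Moving a Haar average inside the logarithm comes from [6], and the resulting sum over spin configurations is familiar from random tensor networks [17]. Schatten-norm estimates for random mixtures appear in [18].

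Section II collects the preliminaries, and Section III states the problems and results. Section IV contains the proofs for decoupling and Section V those for merging. Section VI lists open questions.

## II. Preliminaries

### A. Notation and basic properties

Systems are finite-dimensional, logarithms have base 2, and $\pi$ denotes a maximally mixed state. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ and the purified distance is $P=\sqrt{1-F^2}$. We use its triangle inequality, its monotonicity under channels, Uhlmann's theorem, and
$$1-F\le P^2\le\|\sqrt\rho-\sqrt\sigma\|_2^2. \tag{1}$$
Every $X_{AB}\ge0$ satisfies
$$X_{AB}\le|B|\,X_A\otimes\mathbb 1_B. \tag{2}$$
If $\tau$ has $v$ distinct eigenvalues and $\mathcal E_\tau$ is its pinching map, then $X\le v\,\mathcal E_\tau(X)$ for $X\ge0$. The logarithm is operator monotone and concave. For singular operators we apply these properties after adding $\varepsilon\mathbb 1$, and let $\varepsilon\to0$.

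We also need *embezzlement* [19]. For all $N$ and $\varepsilon>0$ there is a state $\mu$ such that, for each $m\le N$, some isometry $T$ satisfies $\|T\mu T^*-\pi_m\otimes\mu\|_1\le\varepsilon$. Here $\pi_m$ has dimension $m$.

### B. Quantum entropies and information divergences

Write $H$ for the von Neumann entropy and $D$ for the relative entropy. The sandwiched Rényi divergence [20,21] and mutual information are
$$D_\alpha(\rho\|\sigma)=\tfrac1{\alpha-1}\log\operatorname{Tr}\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha,\qquad I_\alpha=\min_{\sigma_A}D_\alpha(\rho_{RA}\|\rho_R\otimes\sigma_A).$$
For $\alpha>1$, $D_\alpha$ is additive and obeys data processing. The function $s\mapsto sI_{1+s}$ is convex and differentiable [22]. The limits of $I_{1+s}$ at $s=0$ and $s=\infty$ are the mutual information $I$ and the max-information $I_{\max}$.

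We use three further facts.

- **(F1)** $P^2\le(\ln2)D$. Discarding $k$ qubits lowers a mutual information by at most $2k$.
- **(F2)** Suppose two states on $RC$ have the same marginal on $R$ and trace distance $\delta$. Their mutual informations differ by at most $2\delta\log|R|+o_{\delta\to0}(1)$, uniformly in both dimensions [23].
- **(F3)** Let $\operatorname{supp}\tilde\rho\subseteq\operatorname{supp}\rho$ and $\eta>0$. There are subnormalized states $\xi_N\le2^{N(D(\tilde\rho\|\rho)+\eta)}\rho^{\otimes N}$ with $\|\xi_N-\tilde\rho^{\otimes N}\|_1\to0$ [24].

We take $\rho_R$ invertible, and **throughout the paper we assume**
$$\tfrac12I<r<\tfrac12I_{\max}. \tag{3}$$
The convex function $sI_{1+s}-2rs$ then has a unique positive zero $s^*$, and it is negative on $(0,s^*)$.

Let $P^{\rm dec}(\rho_{RA},k)$ be the least purified distance to a state $\rho_R\otimes\omega$ that is reachable by adding a catalyst, applying an isometry, and removing at most $k$ qubits. Put
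$$E_l(r)=\max_{0\le s\le1}s\big(r-\tfrac12I_{1+s}\big),\qquad E_u(r)=\sup_{s\ge0}s\big(r-\tfrac12I_{1+s}\big).$$
Li and Yao [4] proved that, under (3),
$$2^{-nE_u(r)-o(n)}\le P^{\rm dec}(\rho^{\otimes n},nr)\le2^{-nE_l(r)+o(n)}, \tag{4}$$
and that block merging has the same error. The two exponents agree for $r\le R_{\rm critical}=\frac12\frac{d}{ds}sI_{1+s}\big|_{s=1}$. They also showed that a uniform mixture of $4^k$ unitaries can be realized by removing $k$ qubits, leaving an extra maximally mixed system behind.

If $\rho_{RA}$ is pure, then $\frac12I_{1+s}$ is the Rényi entropy of $\rho_A$ of order $\frac1{1+2s}$ (see [4]). In this case $E_u$ is the block exponent throughout (3), since it is attained by ordinary compression [25].

## III. Problem Statement and Main Results

### A. Sequential quantum information decoupling

Independent copies $\rho_{R_tA_t}$ arrive at times $t=1,2,\dots$ Put $k_t=\lfloor rt\rfloor-\lfloor r(t-1)\rfloor$. At time $t$, a *sequential scheme of rate $r$* adds a fresh catalyst $A'_t$, of any size and in any uncorrelated state. It then applies an isometry
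$$V_t:\ C_{t-1}A_tA'_t\to C_tK_tQ_t,\qquad\log|Q_t|\le k_t .$$
The system $Q_t$ is removed, $K_t$ is kept as output and not touched again, and $C_t$ is the memory. The initial memory $C_0$ is trivial.

**Definition 1.** The optimal *leakage with $\nu$ qubits of memory* is
$$\mathcal L(r,\nu)=\limsup_{n\to\infty}\frac1n\inf I(R_1\cdots R_n:K_1\cdots K_n),$$
where the infimum is over schemes with $\log|C_t|\le\nu$ for all $t$. The optimal *error with delay $d$* is
$$P^{\rm del}(r,d)=\sup_n\,\inf\,\max_{t\le n}\,\min_\omega P\big(\rho_{R_1\cdots R_tC_{t+d}},\ \rho_R^{\otimes t}\otimes\omega\big),$$
where the infimum is over schemes with unlimited memory and all $K_t$ trivial.

**Definition 2.** The corresponding reliability functions are
$$E^{\rm mem}(r)=\limsup_{\nu\to\infty}\frac{-1}{2\nu}\log\mathcal L(r,\nu),\qquad E^{\rm del}(r)=\limsup_{d\to\infty}\frac{-1}{d}\log P^{\rm del}(r,d).$$
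The factor 2 puts mutual information on the scale of the purified distance.

### B. Main results

**Theorem 3.** *For every $\rho_{RA}$ and every $r$ satisfying (3),*
$$\min\{s^*,1\}\le E^{\rm mem}(r)\le s^*,\qquad r\min\{s^*,1\}\le E^{\rm del}(r)\le rs^* .$$
*In particular, if $r=\frac12I_\alpha$ with $\alpha\in(1,2]$, then both limits in Definition 2 exist, and*
$$E^{\rm mem}(r)=\alpha-1,\qquad E^{\rm del}(r)=(\alpha-1)r .$$

### C. Quantum state merging with a deadline

Let $\psi_{RAB}$ purify $\rho_{RA}$. Alice and Bob share an arbitrary pure entangled state, and Alice's part is her initial memory $C_0$. At each time $t\le n+d$, Alice receives $A_t$ and Bob receives $B_t$. Alice applies an isometry $V_t:C_{t-1}A_t\to C_tQ_t$ with $\log|Q_t|\le k_t$ and sends $Q_t$. Bob applies an isometry to his systems. At time $t+d$ he must release his reconstruction $\hat A_t\hat B_t$.

**Definition 4.** The error $\epsilon$ of such a protocol is the purified distance between the state of $R^n\hat A^n\hat B^n$ and $\psi^{\otimes n}$. We set
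$$P^{\rm merg}(r,d)=\sup_n\frac1n\inf\epsilon,\qquad E^{\rm merg}(r)=\limsup_{d\to\infty}\frac{-1}d\log P^{\rm merg}(r,d).$$

Merging corresponds to a stronger form of decoupling, in which the recent references are included. For a fixed strategy of Alice, let $X_t$ be the state of $R_tR_{t+1}\cdots R_{t+d}C_{t+d}$. Let $Y_t$ be the state of $R_{t+1}\cdots R_{t+d}C_{t+d}$, and put
$$\epsilon_t=P(X_t,\rho_{R_t}\otimes Y_t).$$

**Proposition 5.** *Every strategy of Bob has $\epsilon\ge\frac12\max_{t\le n}\epsilon_t$, and some strategy has $\epsilon\le\sum_{t\le n}\epsilon_t$.*

Our converse bounds come from two ways of tilting the source. Put $J=\log\rho_{RA}-\log(\rho_R\otimes\rho_A)$, with logarithms taken on the supports.

**Theorem 6.** *Under (3), $E^{\rm merg}(r)\ge\frac12E_l(r)$, and the following upper bounds hold.*

*(a) Let $\tau_R$ be a state, $G=\tau_R^{1/2}\rho_R^{-1/2}$ and $\tilde\rho=G\rho_{RA}G^*$. If $I(R:A)_{\tilde\rho}>2r$, then*
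$$E^{\rm merg}(r)\le\tfrac12D(\tau_R\|\rho_R).$$
*This remains true if Bob may send Alice unlimited quantum information.*

*(b) Let $\tilde\rho_{RA}$ be a state with $\tilde\rho_A=\rho_A$ and $\operatorname{supp}\tilde\rho\subseteq\operatorname{supp}\rho$. If $\operatorname{Tr}\tilde\rho J>2r$, then*
$$E^{\rm merg}(r)\le\tfrac12D(\tilde\rho\|\rho).$$

Call $\rho_{RA}$ *irreducibly covariant* if it commutes with $U_g\otimes U'_g$, where $U$ and $U'$ are irreducible unitary representations of a compact group on $R$ and $A$. Bell-diagonal, isotropic and Werner states are examples.

**Theorem 7.** *Assume (3).*

*(a) If $\rho_{RA}$ is pure, then $E^{\rm merg}(r)=E_u(r)$, with or without unlimited backward communication.*

*(b) If $\rho_{RA}$ is irreducibly covariant, then $E_l(r)\le E^{\rm merg}(r)\le E_u(r)$. Both are equalities for $r\le R_{\rm critical}$.*

The loss can be large. Take the pure source with Schmidt probabilities $(0.9,0.1)$ and $r=\frac12$. Then $E^{\rm del}\approx0.026$, while $E^{\rm merg}\approx0.00039$. The first number is also the exact delay exponent of the square root of the error probability for the corresponding classical source [12].

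**Corollary 8.** *Let $\rho_{RA}$ have full rank and not be a product state. There are constants $c,c'>0$ such that, for all small $\delta=r-\frac12I>0$,*
$$c\,\delta^2\le E^{\rm merg}(r)\le c'\delta^2,\qquad E^{\rm del}(r)\ge c\,\delta .$$

## IV. Proof of the Characterization of Reliability Functions

All our schemes work in *rounds*. The input is cut into blocks of $b$ copies. Round $i$ acts at time $ib$ on block $i$ and the memory, and sets aside at most $\lfloor rb\rfloor$ qubits. These are removed during the next $b$ steps, and the buffers take $O(b)$ qubits.

If copy $t$ lies in block $j$, then at least $d/b-3$ rounds after round $j$ have been completed by time $t+d$, including their removals. Subsequent steps only add independent inputs and act on the memory, so they cannot increase a decoupling error.

### A. Flattening a block

**Lemma 9.** *For $b,k\in\mathbb N$ and a state $\sigma_A$, there is a channel $\mathcal F:A^b\to\mathbf A$ such that $2^k$ divides $|\mathbf A|$ and*
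$$\mathcal F(\sigma_A^{\otimes b})=\mathcal F(\rho_A^{\otimes b})=\pi_{\mathbf A}.$$
*With a suitable catalyst $\mu$, the map $X\mapsto\mathcal F(X)\otimes\mu$ can be realized to any accuracy in diamond norm by removing $\lceil|A|^2\log(b+1)\rceil$ qubits.*

*Proof.* Let $\Pi_j$ be the joint spectral projections of the commuting operators $\sigma_A^{\otimes b}$ and $\mathcal E_{\sigma_A^{\otimes b}}(\rho_A^{\otimes b})$. They are linearly independent and permutation invariant, so there are at most $(b+1)^{|A|^2}$ of them.

Let $|\mathbf A|$ be a common multiple of $2^k$ and their ranks, and put $m_j=|\mathbf A|/\operatorname{rank}\Pi_j$. Choose unitaries $S_j:\operatorname{ran}\Pi_j\otimes\mathbb C^{m_j}\to\mathbf A$ and define
$$\mathcal F(X)=\sum_jS_j(\Pi_jX\Pi_j\otimes\pi_{m_j})S_j^*.$$
For both given states, $\Pi_jX\Pi_j$ is a multiple of $\Pi_j$. Hence $\mathcal F(X)=\pi$.

Let $T_j$ embezzle $\pi_{m_j}$ from $\mu$. Applying the isometry $\sum_j|j\rangle\otimes S_j(\Pi_j\otimes T_j)$ and removing the label $j$ gives the required realization. ∎

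### B. A sequential decoupling lemma

Let $\varrho_{\mathbf{RA}}$ be a state with $\varrho_{\mathbf A}=\pi$, and put $\tau=\varrho_{\mathbf R}\otimes\pi$. Let $v$ be the number of distinct eigenvalues of $\tau$. Feed copies of $\varrho$ through independent Haar unitaries
$$U_i:M_{i-1}\mathbf A_i\to M_i\mathbf K_i\mathbf Q_i,\qquad|\mathbf Q_i|=2^k,\quad i=1,\dots,m,$$
with $M_0$ maximally mixed and $k\ge1$.

**Lemma 10.** *Let $0<s\le1$ and $h=v^s2^{sD_{1+s}(\varrho\|\tau)}$. Suppose that $z:=4^{-sk}h\le\frac12$.*

*(a) If all $|M_i|=\chi$, then*
$$\mathbb E\,I(\mathbf R^m:\mathbf K^m)\le\frac{m\,\chi^{-2s}}{s\ln2}.$$

*(b) If $M_0$ and all $\mathbf K_i$ are trivial, then for every $j\le m$,*
$$\mathbb E\,D\big(\rho_{\mathbf R^jM_m}\big\|\varrho_{\mathbf R}^{\otimes j}\otimes\pi\big)\le\frac{4^{-sk(m-j)}}{s\ln2}.$$

*Proof.* Let $\mathcal P$ be the channel that runs the circuit, replaces the discarded systems by maximally mixed states, and runs the circuit backward. The discarded systems are the $\mathbf Q_i$, and in (a) also $M_m$.

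Let $X$ be the input, with $\mathbf R_{j+1}\cdots\mathbf R_m$ traced out in (b). Let $T$ be $X$ with every $\varrho$ replaced by $\tau$. In both cases the quantity to be bounded is at most $\mathbb E\,D(\mathcal P(X)\|T)$. The map $\mathcal P$ is a trace-preserving conditional expectation that fixes $T$. Therefore
$$\mathbb E\,D(\mathcal P(X)\|T)=\mathbb E\operatorname{Tr}X\big(\log\mathcal P(X)-\log T\big)\le\operatorname{Tr}X\big(\log\mathbb E\mathcal P(X)-\log T\big). \tag{5}$$

*The average channel.* Consider the channel on dimension $N$ that preserves a tensor factor of dimension $a$ and completely depolarizes the other factor. Its Haar twirl is the identity with probability $\frac{a^2-1}{N^2-1}\le\frac{a^2}{N^2}$, and is completely depolarizing otherwise. This follows by comparing entanglement fidelities.

Apply this to $U_m,U_{m-1},\dots,U_1$ in turn. Write $\zeta_i=1$ if step $i$ yields the identity on $M_{i-1}\mathbf A_i$, and $\zeta_i=0$ otherwise. The system $M_i$ is preserved exactly when $\zeta_{i+1}=1$. So the $\zeta_i$ form a backward Markov chain, with $\zeta_{m+1}=0$ in (a) and $\zeta_{m+1}=1$ in (b), and
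$$\Pr[\zeta_i=1\mid\zeta_{i+1}=1]\le4^{-k},\qquad\Pr[\zeta_i=1\mid\zeta_{i+1}=0]\le\begin{cases}4^{-k}\chi^{-2}&\text{in (a)},\\0&\text{in (b)}.\end{cases}$$
Let $l=m$ in (a) and $l=j$ in (b). Let $w_S$ be the probability that $\{i\le l:\zeta_i=1\}=S$. Apart from maximally mixed factors, which cancel in (5),
$$\mathbb E\mathcal P(X)=\sum_{S\subseteq\{1,\dots,l\}}w_S\,\varrho^{\otimes S}\otimes\tau^{\otimes S^c}.$$

*Reduction to a classical sum.* Put $\bar\varrho=\mathcal E_\tau(\varrho)$. Inside the logarithm in (5), bound each $\varrho$ by $v\bar\varrho$. The resulting operator is invariant under pinching at each site, so the outer $\varrho^{\otimes l}$ may be replaced by $\bar\varrho^{\otimes l}$. All operators now commute.

Let $Z_i$ be independent outcomes of the observable $v\bar\varrho\tau^{-1}$ in the state $\bar\varrho$. Data processing gives $\mathbb EZ_i^s\le h$. By Jensen's inequality and subadditivity of $x^s$, the right side of (5) is at most
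$$\mathbb E\log\sum_Sw_S\prod_{i\in S}Z_i\le\frac1s\log\sum_Sw_S^s\,h^{|S|}. \tag{6}$$

In (a), a set $S$ consisting of $q$ maximal intervals has $w_S\le4^{-k|S|}\chi^{-2q}$. Specify $S$ by the right endpoints and the lengths of these intervals. The last sum in (6) is then at most
$$\Big(1+\chi^{-2s}\sum_{L\ge1}z^L\Big)^m\le(1+\chi^{-2s})^m.$$
In (b), $S$ is empty or consists of the last $L$ elements of $\{1,\dots,j\}$. In the latter case $w_S\le4^{-k(m-j+L)}$. The sum is therefore at most $1+4^{-sk(m-j)}$. Both claims follow from $\ln(1+x)\le x$. ∎

### C. Proof of Theorem 3

We first record the block converse in the form we need.

**Lemma 11.** *For every $\eta>0$ there is $\lambda>0$ such that, for all large $u$ and $L=\lceil\lambda u\rceil$,*
$$P^{\rm dec}(\rho^{\otimes L},rL+u+1)\ge2^{-(s^*+\eta)u}.$$

*Proof.* Let $\gamma$ be the derivative of $\frac s2I_{1+s}$ at $s^*$. Convexity gives $r<\gamma\le\frac12I_{\max}$ and $E_u(\gamma)=s^*(\gamma-r)$.

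Choose $\lambda>1/(\gamma-r)$ with $\lambda E_u(\gamma)<s^*+\eta$, and choose $r'\in(r+1/\lambda,\gamma)$. For large $u$ we have $rL+u+1\le r'L$. Now apply (4) at rate $r'$, and use $E_u(r')\le E_u(\gamma)$. ∎

*Proof of Theorem 3. Upper bounds.* Consider a scheme with $\nu$ qubits of memory, and a window $\mathcal W$ of $L$ consecutive steps. The incoming memory is independent of the window's copies, so it counts as a catalyst. If we also remove the outgoing memory, we obtain a block scheme of cost at most $rL+\nu+1$.

The references are independent. Hence, for disjoint windows and by (F1),
$$I(R^n:K^n)\ge\sum_{\mathcal W}I(R_{\mathcal W}:K_{\mathcal W})\ge\lfloor n/L\rfloor\,P^{\rm dec}(\rho^{\otimes L},rL+\nu+1)^2 .$$
Lemma 11 with $u=\nu$ gives $E^{\rm mem}\le s^*$.

For the delay, take $t=L$ and regard $A_{L+1}\cdots A_{L+d}$ as catalysts. This gives $P^{\rm del}(r,d)\ge P^{\rm dec}(\rho^{\otimes L},rL+rd)$. Lemma 11 with $u=rd$ yields $E^{\rm del}\le rs^*$.

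*Lower bounds.* Fix $0<s<\min\{s^*,1\}$, and let $\sigma_A$ attain $I_{1+s}$. Put
$$k=\lfloor rb\rfloor-\lceil|A|^2\log(b+1)\rceil.$$
In each round, apply Lemma 9 and then $U_i$. The flattened block $\varrho=\mathcal F(\rho^{\otimes b})$ satisfies
$$\varrho_{\mathbf A}=\pi,\qquad D_{1+s}(\varrho\|\tau)\le bI_{1+s},\qquad v\le(b+1)^{|R|}.$$
Since $I_{1+s}<2r$, we have $z\le\frac12$ for all large $b$. For each fixed horizon the embezzlement error can be made arbitrarily small. By (F2) and the triangle inequality, it does not affect the infima in Definition 1.

For the memory, output the used catalysts along with $\mathbf K_i$, and take $\chi=2^{\nu-O(b)}$. Lemma 10(a) gives $\mathcal L(r,\nu)=O(2^{-2s\nu})$.

For the delay, we need one scheme that works for all $t\le n$. By Carathéodory's theorem, the finitely many expectations in Lemma 10(b) are reproduced by a finitely supported distribution of circuits. Store a classical label with this distribution in the memory, as a catalyst. The relative entropy of the resulting state is exactly the average in Lemma 10(b). By (F1),
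$$P^{\rm del}(r,d)=O\big(2^{-sk(d/b-3)}\big).$$
Let $b\to\infty$, and then $s\to\min\{s^*,1\}$. These bounds hold for all large $\nu$ and $d$, so the limits exist when $s^*\le1$. ∎

## V. Proof of the Results on State Merging

### A. Proof of Proposition 5

At time $t+d$, the state of $R_t\hat A_t\hat B_t$ is within $\epsilon$ of the pure state $\psi$. By Uhlmann's theorem, $X_t$ is within $\epsilon$ of some $\rho_R\otimes\omega$. Then $P(Y_t,\omega)\le\epsilon$, so $\epsilon_t\le2\epsilon$. This argument also applies with backward communication.

Conversely, let $\phi_t$ be a purification of $Y_t$ whose purifying system is held by Bob. Take $\phi_0$ to be the actual state at time $d$. Starting from $\phi_{t-1}$, the arrival of a new copy and Alice's next step produce a purification of $X_t$. Uhlmann's theorem gives an isometry on Bob's side that brings this state within $\epsilon_t$ of $\psi_{R_t\hat A_t\hat B_t}\otimes\phi_t$. Bob applies these isometries in order, and the errors add. ∎

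### B. Proof of Theorem 6

For the lower bound, use independent block protocols of length $b=\lfloor d/2\rfloor$. Each block is collected in $b$ steps and transmitted in the next $b$. Equation (4) then gives $E^{\rm merg}\ge\frac12E_l$.

The upper bounds share one plan. Let $\mathsf D$ be the relative entropy in the claimed bound. Let $g>2r$ be $I(R:A)_{\tilde\rho}$ in (a) and $\operatorname{Tr}\tilde\rho J$ in (b). Fix $\eta>0$ and take $n=d^2$. Suppose that for arbitrarily large $d$ some protocol has
$$\epsilon_t\le2^{-d(\mathsf D/2+2\eta)}\qquad\text{for all }t\le n. \tag{7}$$
We will construct numbers $\varphi_t=O(d)$ such that, for large $d$,
$$\varphi_t\ge\varphi_{t-1}+g-2k_{t+d}-\tfrac12(g-2r). \tag{8}$$
Summing (8) gives $\varphi_n-\varphi_0\ge\frac12(g-2r)d^2-2$, a contradiction. So (7) fails for all large $d$, and Proposition 5 gives $E^{\rm merg}\le\mathsf D/2+2\eta$. All estimates below are uniform in $t$ and in the protocol. Put $N=d+1$.

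**Part (a).** Apply $G$ to every reference in $X_t$ and in $Y_t$. This gives states $\tilde X_t$ and $\tilde Y_t$. Since $G$ commutes with the protocol, they are the states that result when those copies are replaced by $\tilde\rho$. Define
$$\varphi_t=I(R_{t+1}\cdots R_{t+d}:C_{t+d})_{\tilde Y_t}\in[0,\,2d\log|R|].$$
The state $\tilde X_t$ arises from $\tilde Y_{t-1}$ by adding an independent copy of $\tilde\rho$ and running one step. Sending $k_{t+d}$ qubits costs Alice at most $2k_{t+d}$ of mutual information. Receiving systems from Bob cannot lower it. Hence
$$I(R_t\cdots R_{t+d}:C_{t+d})_{\tilde X_t}\ge\varphi_{t-1}+g-2k_{t+d}. \tag{9}$$

We next show that $\tilde X_t$ is close to $\tau_R\otimes\tilde Y_t$. Define the spectral projections
$$\Pi'=\big\{\tau_R^{\otimes N}\le2^{-N(H(\tau_R)-\eta)}\big\},\qquad\Pi=\big\{\rho_R^{\otimes N}\ge2^{N(\operatorname{Tr}\tau_R\log\rho_R-\eta)}\big\},$$
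and put $G'=\Pi'G^{\otimes N}\Pi$. Then $\|G'\|\le2^{N(\mathsf D/2+\eta)}$. By Hoeffding's inequality, both projections have probability $1-2^{-\Omega(d)}$ in the state $\tau_R^{\otimes N}$. Therefore
$$\big\|(G^{\otimes N}-G')(\rho_R^{\otimes N})^{1/2}\big\|_2=\big\|(\tau_R^{\otimes N})^{1/2}-\Pi'(\tau_R^{\otimes N})^{1/2}\Pi\big\|_2\le2^{-\Omega(d)}.$$

Choose purifications $x$ of $X_t$ and $y$ of $\rho_R\otimes Y_t$ with $\|x-y\|\le\sqrt2\,\epsilon_t$. Both have marginal $\rho_R^{\otimes N}$ on the references. Thus, by (7),
$$\|G^{\otimes N}(x-y)\|\le2^{-\Omega(d)}+\sqrt2\,\|G'\|\,\epsilon_t\le2^{-\Omega(d)}.$$
So $\tilde X_t$ is exponentially close to $\tau_R\otimes\tilde Y_t$. By (F2), the left side of (9) equals $\varphi_t+o(1)$. This proves (8).

**Part (b).** Now let $\tilde X_t$ and $\tilde Y_t$ be the states obtained when *every* copy is $\tilde\rho$. Since $\tilde\rho_A=\rho_A$, the state $\omega_t$ of $C_{t+d}$ is the same for both sources.

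Earlier copies enter only through their $A$ marginals. Hence a single channel maps $\rho^{\otimes N}$ to $X_t$ and $\tilde\rho^{\otimes N}$ to $\tilde X_t$. Likewise, a single channel maps $\rho^{\otimes d}$, $\tilde\rho^{\otimes d}$ and $(\rho_R\otimes\rho_A)^{\otimes d}$ to $Y_t$, $\tilde Y_t$ and $\rho_R^{\otimes d}\otimes\omega_t$, respectively. Define
$$\varphi_t=\operatorname{Tr}\tilde Y_t\big(\log Y_t-\log(\rho_R^{\otimes d}\otimes\omega_t)\big)=D(\tilde Y_t\|\rho_R^{\otimes d}\otimes\omega_t)-D(\tilde Y_t\|Y_t).$$
By data processing, both terms are $O(d)$.

Write $k=k_{t+d}$ and $V=V_{t+d}$. Equation (2) gives $V(Y_{t-1}\otimes\rho)V^*\le2^kX_t\otimes\mathbb 1$. Take logarithms and evaluate in the state $V(\tilde Y_{t-1}\otimes\tilde\rho)V^*$:
$$\operatorname{Tr}\tilde X_t\log X_t\ge\operatorname{Tr}\tilde Y_{t-1}\log Y_{t-1}+\operatorname{Tr}\tilde\rho\log\rho-k.$$
Subadditivity gives $H(\omega_t)\ge H(\omega_{t-1})+H(\rho_A)-k$. Add these two inequalities and use $\operatorname{Tr}_{R_t}\tilde X_t=\tilde Y_t$. With $S=\rho_R\otimes Y_t$, we obtain
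$$\varphi_t+\operatorname{Tr}\tilde X_t(\log X_t-\log S)\ge\varphi_{t-1}+g-2k. \tag{10}$$

It remains to bound the trace in (10) independently of the dimension of the memory. We work on the support of $S$. By (2), $X_t\le cS$ with $c=|R|/\lambda_{\min}(\rho_R)$. Fix $\beta\in(0,1)$ and put
$$\Lambda=\log(X_t+\beta S)-\log S,\qquad\text{so that}\qquad\log\beta\le\Lambda\le\log(c+1).$$
The trace in (10) is at most $\operatorname{Tr}\tilde X_t\Lambda$. By (F3), there is a subnormalized state
$$X'\le2^{N(\mathsf D+\eta)}X_t\le c\,2^{N(\mathsf D+\eta)}S$$
with $\|X'-\tilde X_t\|_1=o(1)$. Since $\Lambda$ is bounded, $\operatorname{Tr}\tilde X_t\Lambda\le\operatorname{Tr}X'\Lambda+o(1)$.

Let $\Delta$ be the positive part of $X_t-(1+\beta)S$, and let $S'=(1+2\beta)S$. Then $X_t+\beta S\le S'+\Delta$, so
$$\Lambda\le\log(1+2\beta)+\Lambda',\qquad\Lambda':=\log(S'+\Delta)-\log S'\ge0.$$
Klein's inequality gives $\operatorname{Tr}S\Lambda'\le\operatorname{Tr}S'\Lambda'\le\operatorname{Tr}\Delta/\ln2$.

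Let $p$ and $q$ be the probabilities of the support projection of $\Delta$ in $X_t$ and $S$. By monotonicity of the fidelity and (1),
$$\operatorname{Tr}\Delta=p-(1+\beta)q\le(1+1/\beta)(\sqrt p-\sqrt q)^2\le4\epsilon_t^2/\beta.$$
Altogether, the trace in (10) is at most
$$\log(1+2\beta)+o(1)+\frac{4c}{\beta\ln2}\,2^{N(\mathsf D+\eta)}\epsilon_t^2 .$$
The last term tends to zero by (7). Choosing $\beta$ small proves (8). ∎

### C. Proof of Theorem 7

**Pure states, upper bound.** Let $p$ be the Schmidt distribution, and put
$$\Gamma(\theta)=(1+\theta)\log\sum_ap(a)^{1/(1+\theta)}=\max_q\big\{\theta H(q)-D(q\|p)\big\}.$$
Then $E_u(r)=\frac12\sup_{\theta\ge0}\{\theta r-\Gamma(\theta)\}$. The state $\tau_R\propto\rho_R^{1/(1+\theta)}$ satisfies
$$H(\tau_R)=\Gamma'(\theta),\qquad D(\tau_R\|\rho_R)=\theta\Gamma'(\theta)-\Gamma(\theta).$$
The tilted state $\tilde\rho$ is pure, so its mutual information is $2\Gamma'(\theta)$. Under (3), $\Gamma'$ is strictly increasing and takes the value $r$. Apply Theorem 6(a) and let $\theta$ decrease to the solution of $\Gamma'(\theta)=r$. This gives $E^{\rm merg}\le E_u$.

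**Pure states, lower bound.** We spread each codeword evenly over its allowed delay. Put $b=\lceil d^{2/3}\rceil$ and $\kappa=\lfloor d/b\rfloor-1$.

In the Schmidt basis, describe block $i$ by its type and by an index within the type class. The index has $\ell_i$ bits, the logarithm of the class size rounded up. Cut the index into $\kappa$ pieces of $\lceil\ell_i/\kappa\rceil$ bits.

The packet of round $m$ carries one piece from each of the blocks $m-\kappa+1,\dots,m$, oldest first, followed by zeros. In a fixed field it also carries the type of the oldest of these blocks. Alice keeps no copy of what she sends. On receiving a type, Bob takes that block's pieces from the front of his last $\kappa$ packets and rebuilds the block. This meets the deadline, because $(\kappa+1)b\le d$.

With packets of unlimited size, each step is injective on basis strings. After a block is rebuilt, neither party's working memory depends on it. The protocol is then exact.

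With packets of $\lfloor rb\rfloor$ qubits, use the same maps when no packet overflows, and extend them to isometries. Different source strings are orthogonal on the references. The error is therefore at most $2\sqrt{\Pr[\text{some packet overflows}]}$.

An overflow requires $\kappa$ consecutive lengths to sum to more than
$$\kappa\big(rb-\kappa-O(\log b)\big)=rd-o(d).$$
The method of types gives $\mathbb E\,2^{\theta\ell_i}\le\operatorname{poly}(b)\,2^{b\Gamma(\theta)}$. By Chernoff's bound, a given packet overflows with probability at most $2^{-d(\theta r-\Gamma(\theta))+o(d)}$. There are at most $n+d$ packets, so $E^{\rm merg}\ge E_u$.

**Covariant states, upper bound.** Both marginals are maximally mixed. Twirling shows that $\sigma_A=\pi$ attains $I_{1+s}$, so
$$\Theta(s):=sI_{1+s}=\log\operatorname{Tr}\rho^{1+s}+s\log(|R||A|).$$
The state $\tilde\rho\propto\rho^{1+s}$ is covariant, so $\tilde\rho_A=\rho_A$. It satisfies
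$$\operatorname{Tr}\tilde\rho J=\Theta'(s),\qquad D(\tilde\rho\|\rho)=s\Theta'(s)-\Theta(s).$$
Apply Theorem 6(b) and let $s$ decrease to the solution of $\Theta'(s)=2r$. This gives $E^{\rm merg}\le E_u$.

**Covariant states, lower bound.** Fix $s\in(0,1]$ with $I_{1+s}<2r$, and put $k=\lfloor rb\rfloor$. In this part, densities and Schatten norms refer to the *normalized* trace. One block has density $f=(|R||A|)^b\rho^{\otimes b}$, and $\|f\|_{1+s}^{1+s}=2^{sbI_{1+s}}$.

We first claim that, for large $b$, there are Weyl operators $W_1,\dots,W_{4^k}$ on $A^b$ with
$$4^{-k}\sum_uW_ufW_u^*\ge\tfrac14\mathbb 1. \tag{11}$$
Fix $a\in(I,2r)$, and let $f'$ be the part of $f$ with eigenvalues at most $2^{ba}$. For large $b$ its normalized trace is at least $\frac12$, by the law of large numbers. By covariance, its marginal on $R^b$ is proportional to the identity. A uniformly random Weyl operator $W$ therefore gives $\mathbb E\,Wf'W^*\ge\frac12\mathbb 1$.

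By the matrix Chernoff bound [26], independent uniform choices violate (11) with probability at most
$$(|R||A|)^b\,e^{-4^k2^{-ba}/16}.$$
This is less than 1 for large $b$, which proves the claim.

In round $i$, Alice applies the uniform mixture of the $4^k$ unitaries $W'_{i,u}\otimes W_u$. Here $W_u$ acts on block $i$, and $W'_{i,u}$ is a product of Weyl operators on all earlier blocks. The $W'_{i,u}$ are drawn independently and uniformly when the code is designed. Each round removes $k$ qubits.

Fix a block $j$ and trace out the earlier references. The earlier $A$ systems are then maximally mixed and independent of the rest. Let $x_m$ be the density of blocks $j,\dots,j+m$ after round $j+m$. It satisfies
$$x_m=4^{-k}\sum_uW'_ux_{m-1}W_u'^*\otimes W_ufW_u^*,$$
where $W'_u$ denotes the relevant part of $W'_{j+m,u}$. Define $y_m$ by the same recursion, starting from $y_0=\mathbb 1$. In the state $y_m$, block $j$ is maximally mixed and independent of everything else. By (11) and induction, $y_m\ge4^{-m}\mathbb 1$.

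The difference $\Delta_m=x_m-y_m$ has zero marginal on the references. So, given $\Delta_{m-1}$, the terms in its recursion are independent and have mean zero.

For $1\le p\le2$, the Clarkson–McCarthy inequality [27] states that $\|Z+Z'\|_p^p+\|Z-Z'\|_p^p\le2\|Z\|_p^p+2\|Z'\|_p^p$. After symmetrization it gives $\mathbb E\|\sum Z_u\|_p^p\le4\sum\mathbb E\|Z_u\|_p^p$ for independent mean-zero $Z_u$. Hence
$$\mathbb E\|\Delta_m\|_{1+s}^{1+s}\le\big(4\cdot4^{-sk}\,2^{sbI_{1+s}}\big)^m\,\|\Delta_0\|_{1+s}^{1+s}. \tag{12}$$

We convert this into a purified distance by the argument of Powers and Størmer [28]. Work in an eigenbasis of $\sqrt{x_m}-\sqrt{y_m}$, with eigenvalues $\lambda_i$. Let $e_i$ be the diagonal entries of $\sqrt{x_m}+\sqrt{y_m}$. Then $e_i\ge\max\{|\lambda_i|,2^{-m}\}$, and $\Delta_m$ has diagonal entries $\lambda_ie_i$. Thus
$$|\lambda_ie_i|^{1+s}\ge4^{-sm}\lambda_i^2.$$
Taking the diagonal does not increase a Schatten norm. By (1), the squared purified distance between the two states is at most $4^{sm}\|\Delta_m\|_{1+s}^{1+s}$.

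Combine this with (12) and $m\ge d/b-3$. For fixed large $b$ and all $t$,
$$\mathbb E\,\epsilon_t=O\Big(2^{-d\left[s(r-\frac12I_{1+s})-3/b\right]}\Big).$$
Some code has $\sum_t\epsilon_t$ at most its mean. Apply Proposition 5, let $b\to\infty$, and optimize over $s$. This gives $E^{\rm merg}\ge E_l$. ∎

### D. Proof of Corollary 8

First we check that the range (3) is nonempty. If $I=I_{\max}$, then $\rho\le2^I\rho_R\otimes\sigma_A$ for some $\sigma_A$, while $D(\rho\|\rho_R\otimes\sigma_A)\ge I$. The positive operator $\log(2^I\rho_R\otimes\sigma_A)-\log\rho$ then has zero expectation in the full-rank state $\rho$. So it vanishes, and $\rho$ is a product state.

The function $D_{1+s}(\rho\|\rho_R\otimes\rho_A)$ is smooth in $s$. Hence $I_{1+s}\le I+c_0s$ on $[0,1]$ for some $c_0>0$. For small $\delta$, this gives $s^*\ge2\delta/c_0$ and $E_l\ge\delta^2/(2c_0)$. The two lower bounds follow from Theorems 3 and 6.

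For the upper bound, put $Z=J-\pi_R\otimes\operatorname{Tr}_RJ$. Then $\operatorname{Tr}_RZ=0$ and $\operatorname{Tr}ZJ=\|Z\|_2^2$. If $Z=0$, then $\log\rho$ is a sum of local terms and $\rho$ is a product state. So $Z\ne0$.

For small $\delta$, the operator $\tilde\rho=\rho+3\delta Z/\|Z\|_2^2$ is a state with
$$\tilde\rho_A=\rho_A,\qquad\operatorname{Tr}\tilde\rho J=I+3\delta>2r,\qquad D(\tilde\rho\|\rho)=O(\delta^2).$$
Theorem 6(b) finishes the proof. ∎

**Remark 12.** The rank condition in Corollary 8 cannot simply be dropped. Let $A$ be the half of a Bell pair with probability $q\in(0,1)$, and an erasure symbol otherwise. Then $\frac12I=q$.

Alice keeps all erasure flags, and sends the unerased qubits in order of arrival. The flags are independent of the references. So $\epsilon_t^2$ is at most twice the probability that qubit $t$ is still queued at time $t+d$.

In that event, for some $L\ge1$, the $L$ copies ending at $t$ contain more than $r(L+d)-1$ unerased qubits. A union bound and Chernoff's bound give $E^{\rm merg}(r)\ge\theta r/2$ whenever $\theta>0$ and $\log(1-q+q2^\theta)<\theta r$. This is at least linear in $r-q$. Queueing helps here because the queue length is independent of the references.

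## VI. Discussion

Replacing the blocklength by memory or delay makes the order of the sandwiched Rényi mutual information a decay exponent. It also separates two tasks that coincide for blocks. The difference lies in the recent references. Merging requires the memory to forget an old input even in their presence, and with their help the backlog in the memory can be observed. For pure sources and correlated full-rank sources, Theorem 6 shows that no protocol can hide this backlog well enough to attain the queueing exponent near the threshold.

The following questions remain open.

1. What are $E^{\rm mem}$ and $E^{\rm del}$ for $r>\frac12I_2$? The bounds of Theorem 3 separate there, as the block bounds do above the critical rate.
2. What is $E^{\rm merg}$ for a general mixed state? We do not know whether $E_l$ is always achievable, nor how to combine the two tilts of Theorem 6. Remark 12 shows that the answer is not always quadratic near the threshold.
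3. Our schemes for Theorem 3 use large embezzling catalysts, which are not counted as memory. What are the exponents when the catalyst is counted as well?
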